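# A Constant Integrality Gap for Minimum Bandwidth Needs Polynomial Degree, and on Forests This Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Konjevod, Ravi and Vempala proposed strengthening their semi-definite relaxation of minimum bandwidth with constraints on larger sets of vertices. We bound what this can achieve. The sum-of-squares relaxation of degree $d$ in the position variables has integrality gap $\Omega(\log n/\log(d\log n))$ on $n$-vertex forests. Conversely, for fixed $0<\epsilon\le1$ and large $n$, its gap on forests at degree $n^\epsilon$ is $O(\epsilon^{-3})$.

## 1 Introduction

Assign the vertices of a graph $G$ to the positions $1,\dots,n$. The *dilation* of an edge is the distance between the positions of its ends. The *bandwidth* $\mathrm{bw}(G)$ is the least possible value of the largest dilation.

Blum, Konjevod, Ravi and Vempala [1] gave a semi-definite relaxation of this problem and asked about its integrality gap. They also suggested adding constraints on simplices of up to $\log n$ vertices, at a quasi-polynomial cost. The sum-of-squares hierarchy is the systematic form of this idea. Let $\mathrm{gap}(n,d)$ be the worst integrality gap of its degree-$d$ level on $n$-vertex forests. We prove two unconditional results.

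1. *Lower bound*: for all $d\ge2$,
$$\mathrm{gap}(n,d)=\Omega\left(\frac{\log n}{\log (d\log n)}\right).$$
In particular, every polylogarithmic degree leaves a gap of $\Omega(\log n/\log\log n)$.

2. *Upper bound*: for fixed $0<\epsilon\le 1$ and large $n$, we have $\mathrm{gap}(n,n^\epsilon)=O(\epsilon^{-3})$. The lower bound at this degree is $\Omega(\epsilon^{-1})$.

So the gap on forests is bounded exactly when the degree is polynomial in $n$. It also follows that the bandwidth of a tree can be estimated within a constant factor in time $2^{O(n^\epsilon)}$, for every fixed $\epsilon>0$. The best earlier time we know for a constant factor is $2^{\tilde O(\sqrt n)}$, from the approximation scheme of Feige and Talwar [6].

Polylogarithmic approximations in polynomial time were given by Feige [5], by Dunagan and Vempala [4], who rounded the relaxation of [1], and for trees by Gupta [8]. A *caterpillar* is a tree formed by attaching paths, called hairs, to one path, called the backbone. On caterpillars, Feige and Talwar [6] achieve the ratio $O(\log n/\log\log n)$.

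We know of no earlier integrality gap for bandwidth relaxations of growing degree. The closest result is by Dubey, Feige and Unger [3]. They proved that every constant ratio is NP-hard on caterpillars, and that a ratio $c\sqrt{\log n/\log\log n}$ for small $c$ would put NP in quasi-polynomial time. Like theirs, our construction is a recursive reduction from satisfiability in which keys must fit keyholes. The device of forcing a path to pass over a smaller hard instance appears in the combs of Chung and Seymour [2].

## 2 The Semi-Definite Relaxations

### 2.1 Degree $d$

Let $x_{v,i}$ indicate that vertex $v$ has position $i$. The orderings of bandwidth at most $b$ are the solutions of

$$
\begin{aligned}
x_{v,i}^2&=x_{v,i} &&\forall v,i &&(1)\\
\textstyle\sum_i x_{v,i}&=1 &&\forall v &&(2)\\
\textstyle\sum_v x_{v,i}&=1 &&\forall i &&(3)\\
x_{u,i}\,x_{v,j}&=0 &&\forall (u,v)\in E,\ |i-j|>b. &&(4)
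\end{aligned}
$$

A *pseudo-expectation of degree $d$* for a system of equations is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $d$. It must satisfy $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}p^2\ge0$, and $\tilde{\mathbf E}[pg]=0$ for each equation $g=0$, whenever these products have degree at most $d$. Its existence is a semi-definite program of size $n^{O(d)}$.

Let $b_d(G)$ be the least positive integer $b$ for which (1)–(4) have such a functional. Then $\mathrm{gap}(n,d)$ is the maximum of $\mathrm{bw}(G)/b_d(G)$ over $n$-vertex forests.

If $d\ge2q$, a product of at most $q$ variables has a nonnegative value, since by (1) it has the value of its square. By (2), these values are consistent probability distributions for the positions of any $q$ vertices. By (3), after conditioning on fewer than $q$ vertices, each position holds one vertex in expectation.

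### 2.2 Simplex constraints

A constraint on the volumes of simplices with a common base $U$ is a constraint on their heights. It therefore has the form

$$\sum_{c\in S}\mathrm{dist}^2\big(v_c,\mathrm{aff}\{v_a:a\in U\}\big)\ \ge\ \gamma(|S|,|U|)\qquad(S\cap U=\emptyset,\ 1\le|U|\le t).\tag{5}$$

The spreading and triangle constraints of [1] are the cases $|U|=1,2$. There, an ordering is turned into a solution by giving position $i$ a fixed vector $u_i$. A pseudo-expectation serves just as well.

**Lemma 1** *Let $u_1,\dots,u_n$ satisfy (5), and let $b\ge b_{2t+2}(G)$. Then the vertices of $G$ have vectors that satisfy (5) and give every edge length at most $\max_{|i-j|\le b}|u_i-u_j|$.*

**Proof.** Set $v_a\cdot v_c=\sum_{i,j}\tilde{\mathbf E}[x_{a,i}x_{c,j}]\,u_i\cdot u_j$. This matrix is positive semi-definite, and (4) gives the bound on edges.

For each $c\in S$, fix the affine combination of $\{v_a:a\in U\}$ nearest to $v_c$. Its squared distance from $v_c$ is the expectation of the same expression in the $u_i$. Condition on the positions of $U$, and let $L$ be the affine hull of their vectors. The sum over $c$ is then at least $\sum_i y_i\,\mathrm{dist}^2(u_i,L)$, where $y_i$ is the expected number of vertices of $S$ at position $i$.

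We have $0\le y_i\le1$ and $\sum y_i=|S|$, and $y$ vanishes at the positions of $U$. So $y$ is an average of indicators of $|S|$-sets avoiding those positions, and (5) applies to each of them. □

## 3 The Construction

A *bucketing* of a graph is a map from its vertices to the integers that changes by at most 1 along each edge. It maps every connected subgraph onto an interval. An ordering $\pi$ of bandwidth $B$ gives the bucketing $\lceil\pi/B\rceil$, which has at most $B$ vertices per bucket.

Fix $k\ge1$ and a CNF formula $\varphi$ with at most three literals per clause and at most two occurrences of each literal. Number its variables and clauses together as $1,\dots,m$, and call them *symbols*.

### 3.1 Slots

For each literal write a block $C\,x\,C'$. Here $x$ is its variable and $C,C'$ are the clauses containing it, with 0 in place of a missing clause. Concatenate the blocks, with a 0 between them and at both ends. The places in this word are *slots*.

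A truth assignment $z$ sends each symbol to a slot holding it. A variable goes to the block of its false literal. A clause goes to the block of its first true literal, or of its first literal if none is true.

**Lemma 2** *(a) If $z$ sends two symbols to adjacent slots, one of them is a clause violated by $z$. (b) If every symbol can be given a slot holding it, with no two of these slots adjacent, then $\varphi$ is satisfiable.*

**Proof.** Adjacent symbols are a variable and a clause in one block. In (a), the literal of that block is false, so the clause has no true literal. In (b), declare a literal false when its variable uses its block. Each clause then uses the block of a true literal. □

### 3.2 The caterpillar

We build weighted caterpillars $G_0,\dots,G_k$. A backbone vertex is either *heavy*, of weight 1, or *light*, of weight 0. A hair vertex has weight $1/W$, where $W$ is the number of backbone vertices of $G_k$. The backbones will not depend on $W$.

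We also define integers $\Delta_j$. The backbone of $G_j$ has at most $\Delta_j$ vertices, and all of $G_j$ is at distance less than $\Delta_j$ from its first backbone vertex.

Let $G_0$ be one light vertex, and let $\Delta_0=2$. To build $G_j$, put $\Delta=\Delta_{j-1}$ and $p_c=(14k)^c\Delta$. A copy of $G_{j-1}$ is called a *probe*. To *splice* a probe into a path, replace one vertex by the probe's backbone. The *width* of a path is its number of vertices before splicing.

- A *period of color $c$*, for $1\le c\le7$, is a path of width $p_c$. Its first $4\Delta$ vertices are light. The rest are heavy and form its *rod*. One probe is spliced in, at vertex $\Delta$ if the period belongs to the master and at vertex $3\Delta$ if it belongs to a key.
- A *letter of color $c$* is a concatenation of such periods. Letters of colors 1 to 5 are *long* and have width $p_{10}$. Letters of colors 6 and 7 are *short* and have width $p_9$. A *blank* is a light path of width $p_9$.
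- The *address* of $x\in\{0,\dots,m\}$ is the sequence of letters $4\,(1\,2\,3)^{x+1}\,5$. The *master* consists of the addresses of the slots' entries, in order, separated by blanks. Let $H$ be its width.
- The *key* of a symbol $x$ is the sequence $5\,6\ \,4\,(1\,2\,3)^{x+1}\,5\ \,7\,4$.

The backbone of $G_j$ consists of the master and then the $m$ keys. Each of these is followed by a *connector*, which is a path of $H$ light vertices. Let $N$ be the number of backbone vertices. At each end of the master attach a *wall*, made of $4W$ hairs of $3kN$ vertices each. We regard a wall as a long letter of color 8. Set $\Delta_j=4kN$.

Splicing at most doubles the number of backbone vertices of a period. Hence $N=O(m^3p_{10})$ and $\Delta_j=O(m^3k^{11})\Delta_{j-1}$.

Finally, let $T$ be the unweighted caterpillar obtained from $G_k$ by attaching $W$ leaves to each heavy vertex. It has $(mk)^{O(k)}$ vertices.

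### 3.3 Overview of the analysis

Suppose that $\varphi$ is unsatisfiable. By induction, each probe puts weight $j-1$ in some bucket. To keep all weights below $j$, the rods and walls must avoid these buckets. This keeps letters of different colors apart, however the paths are stretched or folded. Each key must then match an address in the master, and the short letters prevent two keys from taking adjacent slots. This contradicts Lemma 2.

On the other hand, every truth assignment gives a layout in which each position depends on only $O(k)$ variables. A relaxation that cannot refute $\varphi$ finds no collision in these layouts.

## 4 The Integrality Gap

### 4.1 True orderings

**Lemma 3** *If $\varphi$ is unsatisfiable, every bucketing of $G_j$ has a bucket of weight at least $j$. Consequently $\mathrm{bw}(T)\ge kW/3$.*

**Proof.** A bucket of weight $k$ in $G_k$ forces $kW$ vertices of $T$ into three consecutive buckets. So the second claim follows from the first.

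The first claim is trivial for $j=0$. Suppose it holds for $j-1$, and let $f$ be a bucketing of $G_j$ with all weights below $j\le k$. Call a bucket *hot* if a single probe gives it weight at least $j-1$. Call it *covered* if the vertices outside the probes give it weight at least 1. Every probe has a hot bucket, and no bucket is both hot and covered.

*Spans.* The *span* of a letter of color at most 7 is the image of its backbone. At least half its width consists of rod vertices, and a bucket holds fewer than $k$ of these. So a short letter spans at least $7p_8$ buckets, and a long letter at least $7p_9$.

Now consider a wall. Fewer than $2W$ of its hairs can stay less than $3N$ buckets from their point of attachment, since otherwise fewer than $6N$ buckets would carry weight $6kN$. Hence at least $W$ hairs travel $3N$ buckets in a common direction. Those $3N$ buckets are covered, and we call them the span of the wall.

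*Overlaps.* Put $\omega=7p_7$. We claim that letters $X,Y$ of colors $c<c'$ have fewer than $\omega$ buckets in both spans.

Every backbone vertex of $X$ is within distance $3p_c$ of the whole probe in its period. So any $7p_c$ consecutive buckets in the span of $X$ include a hot one. This proves the claim when $Y$ is a wall.

Otherwise, suppose the spans share an interval $J$ of $\omega$ buckets. Take a shortest subpath of the backbone of $Y$ that visits both ends of $J$. It stays in $J$ and has at least $4p_{c'}$ vertices, so it contains a whole period. The rod of that period has at least $p_{c'}/2\ge7kp_c$ vertices. It therefore covers $7p_c$ consecutive buckets of $J$, one of which is hot. This contradiction proves the claim.

*Regions.* The *core* of a span $[\alpha,\beta]$ is the real interval $[\alpha+\omega,\beta-\omega]$. Cores of different colors are disjoint. The components of the union of all cores are the *regions*. Each region has a single color, and we call it long if letters of that color are long.

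Every core is longer than $2\omega+1$, and every core of a long letter is longer than $2p_9+2\omega+1$. Comparing these lengths with the gaps between cores gives two facts.

(i) Consecutive letters of a key lie in adjacent regions.

(ii) Long letters that are consecutive, or separated only by a blank or a short letter, lie in regions that are adjacent among the long regions. Here a wall is consecutive with the letter that carries it.

*Reading off the slots.* List the long letters of the master, with a wall at each end. By (ii), this list walks along the sequence of long regions. Any three successive letters have different colors, so the walk never turns back. The list thus occupies consecutive long regions, one letter in each. The same holds for the long letters of each key.

The image of the backbone has length less than $N$, while the core of a wall is longer than $N$. So every key lies between the two walls. Its long letters $5\,4\,(1\,2\,3)^{x+1}\,5\,4$ must therefore occur consecutively in the master's list, forwards or backwards. They cannot occur backwards, because in that list 4 is always followed by 1. So the key of $x$ selects a slot holding $x$.

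Suppose two keys select adjacent slots. Consider the region of color 5 that ends the first slot and the region of color 4 that begins the second. By (i) for one key, exactly one region lies between them, and it has color 7. By (i) for the other key, it has color 6. Hence no two selected slots are adjacent, and Lemma 2(b) contradicts the choice of $\varphi$. □

### 4.2 Pseudo-orderings

**Lemma 4** *There are an interval $P$ of $(mk)^{O(k)}$ integers, sets $S(v)$ of at most $6k$ variables, and a map $\pi_z:V(T)\to P$ for every assignment $z$, with these properties.*

*(a) $\pi_z(v)$ depends only on the variables in $S(v)$.*

*(b) $|\pi_z(u)-\pi_z(v)|\le10W$ for every edge $(u,v)$.*

*(c) If $u\ne v$ and $\pi_z(u)=\pi_z(v)$, then $z$ violates a clause whose variables lie in $S(u)\cup S(v)$.*

**Proof.** We first define a bucketing $f_z$ of $G_j$ that has both ends of the backbone in bucket 1.

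Before splicing, lay the master along buckets $1,\dots,H$, and run the hairs of the walls straight outwards. Lay each key from left to right at the slot chosen by $z$. Its long letters fall on letters of the same colors, and its short letters fall on blanks. Each connector walks to the start of the next key and waits there, and the last one returns to bucket 1. Lay out each probe recursively with the same $z$, translated so that its ends lie in the bucket of the vertex it replaces. In $T$, put each new leaf in the bucket of its neighbor.

The placement of a key depends on at most three variables, and that of a connector on at most six. Let $S(v)$ collect these variables over all keys and connectors that contain $v$, at all $k$ levels. Here a key contains its probes and leaves.

Next give each vertex a *track* in $\{1,\dots,5W\}$.

- The $W$ backbone vertices get distinct tracks in $1,\dots,W$.
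- The leaves of a rod vertex get $W+1,\dots,2W$ if its period belongs to a master, and $2W+1,\dots,3W$ if it belongs to a key.
- The hairs of a wall get $W+1,\dots,5W$, one track per hair.

Put $\pi_z(v)=5Wf_z(v)+\mathrm{track}(v)$. Then (a) and (b) hold.

For (c), the vertices $u,v$ share a bucket and a track, so neither is on the backbone. Take the smallest copy of some $G_j$ that contains both, counting leaves. Its walls have their positions to themselves, since everything else lies in buckets $1,\dots,H$. So each of $u,v$ is in a probe or is a leaf of a rod vertex, and they are not in the same probe.

Within its period, a probe of the master uses only buckets $1,\dots,2\Delta-1$. A probe of a key uses only $2\Delta+1,\dots,4\Delta-1$. Hence there is no collision inside the master or inside one key. Between the master and a key, only rod leaves could collide, and their tracks differ.

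So $u$ and $v$ lie in two different keys. Keys share a bucket only if their slots are adjacent, and Lemma 2(a) finishes the proof. □

For a clause $C$, let $\mathrm{viol}_C(z)$ be the product of factors $z_i$ and $1-z_i$ that indicates its violation.

**Fact 1** (Grigoriev [7], Schoenebeck [11]) *For every $D\ge3$ there is an unsatisfiable 3-CNF formula of size $O(D)$ for which the equations $z_i^2=z_i$ and $\mathrm{viol}_C(z)=0$ have a pseudo-expectation of degree $D$.*

We may assume that each literal occurs at most twice. As in [12], give each occurrence its own copy of the variable, and join the copies by a cycle of implications. Substituting the original variable for each copy gives a pseudo-expectation for the new formula.

We now push this pseudo-expectation through the construction, in the manner of Tulsiani [13].

**Theorem 1** *There is a constant $c>0$ such that, for all large $n$ and all $d\ge2$,*
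$$\mathrm{gap}(n,d)\ge\frac{c\log n}{\log(d\log n)}.$$
*The example is a caterpillar together with isolated vertices.*

**Proof.** Apply Fact 1 with $D=6kd$ and build $T$. Add an isolated vertex $\hat p$ for each $p\in P$, and call the resulting forest $T'$. Its positions are those of $P$, followed by one spare position $\bar v$ for each $v\in V(T)$. Define polynomials in $z$ by

$$X_{v,p}=\mathbf 1[\pi_z(v)=p],\qquad X_{\hat p,\bar v}=X_{v,p},\qquad X_{\hat p,p}=1-\sum_{v\in V(T)}X_{v,p},$$

and let all other entries be zero. In words, a vertex that takes position $p$ sends $\hat p$ to that vertex's spare position.

By Lemma 4(a), these polynomials have degree at most $6k$. So $g\mapsto\tilde{\mathbf E}[g(X)]$ is defined up to degree $d$ and is nonnegative on squares.

Take $b=10W$. Equations (2), (3) and (4) hold at every Boolean $z$. So does (1), except that

$$X_{\hat p,p}^2-X_{\hat p,p}=\sum_{u\ne v}X_{u,p}X_{v,p}.$$

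Each term on the right is a sum of indicators of assignments to $S(u)\cup S(v)$. By Lemma 4(c), each indicator is a multiple of some $\mathrm{viol}_C$, and it has degree at most $12k$. Its product with a polynomial of degree at most $6k(d-2)$ therefore has value zero.

Hence $b_d(T')\le10W$, while $\mathrm{bw}(T')\ge kW/3$. The gap is at least $k/30$, on $(kd)^{O(k)}$ vertices.

Choose $k=\lfloor c'\log n/\log(d\log n)\rfloor$ for a small constant $c'$, so that this size is at most $n$. Pad with isolated vertices at fixed positions. If $k=0$, the claimed bound is below 1 and there is nothing to prove. □

## 5 How good is the lower bound?

We now show that polynomial degree suffices on forests. We use $k$ length scales. At each scale, the dense part of the tree is governed by a few vertices near any one bucket, so it can be laid out by conditioning. The rest is sparse enough to be spread by random shifts. The main task is to join these layouts without losing a constant factor at each scale.

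### 5.1 Local solutions

A *$q$-local solution of capacity $b$* gives, for every set of at most $q$ vertices, a distribution on maps from that set to the buckets $1,\dots,n$. The distributions agree on common vertices. A partial map is *possible* if it has positive probability. We require:

- **(L1)** A possible map changes by at most 1 along each edge.
- **(L2)** If $\alpha$ is possible and has fewer than $q$ vertices, then $\sum_v\Pr[v\mapsto t\mid\alpha]\le b$ for every bucket $t$.

By Section 2.1, a pseudo-expectation of degree $2q$ for (1)–(4) gives such a solution, by grouping positions into blocks of $b$.

Components can be laid out one after another, so fix a single rooted tree with such a solution. Write $\mathrm{mass}(S)=|S|/b$. A function on a set of vertices is *$\lambda$-Lipschitz* if it changes by at most $\lambda$ along each edge inside that set.

Restrictions of possible maps are possible, and a possible map with fewer than $q$ vertices extends to any further vertex. Walking along a path, adding one vertex and dropping the previous one, shows that $|\alpha(u)-\alpha(v)|\le\mathrm{dist}(u,v)$ for possible $\alpha$.

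Fix $k\ge16$ and a large constant $C_0$, and set

$$\eta=k^{-2},\quad \kappa=\eta^2/700,\quad r=\lceil C_0k^4n^{1/k}\log n\rceil,\quad \rho_i=10k\,r^i,\quad \mu_i=\kappa^ir^{i-3}.$$

The $\mu_i$ increase with $i$. Assume from now on that $q\ge k^{Ck}n^{4/k}\log^5n$ for a large constant $C$.

For $1\le i\le k$, a ball of radius $\rho_i$ is *dense* if its mass is at least $\mu_i$. Let $Z_i$ be the set of centers of these balls, and let $A_i$ be their union. Put $A_0=\emptyset$.

### 5.2 Laying out the dense parts

The next lemma is a multi-scale analogue of Saxe's algorithm for small bandwidth [10]. Its conditioning along a binary partition of the line is in the style of Levey and Rothvoss [9].

**Lemma 5** *There are an absolute constant $C_1$ and 1-Lipschitz maps $h_i:A_i\to\mathbb Z$, for $1\le i\le k$, such that*

*(a) $h_i$ sends mass at most $C_1r^{i-1}$ into any interval of length $r^{i-1}$;*

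*(b) $|h_{i+1}-h_i|\le6\rho_i$ on $A_{i+1}\cap A_i$.*

**Proof.** We define $h_i$ on the larger set $H_i$ of vertices within distance $2\rho_i$ of $Z_i$.

*Pins.* Process $H_i$ from the leaves up. Let $P_u$ consist of $u$ and the descendants reachable from it inside $H_i$ without meeting a pin already chosen at this level. Make $u$ a *pin of level $i$* if $P_u$ has mass at least $\mu_{i-1}$ or height $12\rho_i$.

Removing these pins splits $H_i$ into *pieces* of mass below $\mu_{i-1}$ and height below $12\rho_i$. Every piece is adjacent to a pin, because every component of $H_i$ contains a dense ball.

Each pin $u$ *owns* a set of mass at least $\mu_{i-1}$ within distance $15\rho_i$ of it. If $P_u$ has that much mass, $u$ owns $P_u$. Otherwise $u$ owns a dense ball lying within $3\rho_i$ of a deepest vertex of $P_u$. In this second case, the path from $u$ to an owned vertex descends, and its first $9\rho_i$ edges lie in $P_u$. If two pins of the second kind owned a common vertex, it would be more than $18\rho_i$ from the upper pin. So each vertex is owned at most twice at level $i$.

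Say that a pin of level $i$ placed in bucket $x$ *touches* a real number $t$ if $|x-t|\le50\rho_i$. Suppose a possible map on fewer than $q$ vertices makes $M$ such pins touch $t$. Conditioned on this map, their owned sets lie within $65\rho_i$ of $t$. By (L2), $M\mu_{i-1}/2\le130\rho_i+1$. Thus

$$M\le Q:=3000\,k\,r^4\kappa^{-k}.$$

*Placing the pins.* Link two pins of levels $i\le j$ if their distance is at most $30\rho_i$. If a possible map puts linked pins on opposite sides of $t$, then both touch $t$. We treat one component of the link graph at a time.

Halve the interval of buckets recursively, down to single buckets. Each node inherits a possible map $\alpha$ from its parent, and the root starts with one pin in any possible bucket. Let $t$ be the half-integer at which the node is split. As long as an unassigned pin can be added to $\alpha$ so that it touches $t$ and $\alpha$ stays possible, add it. Pass the resulting map to both children. These maps have at most $1+kQ\lceil\log_2n\rceil\le q-3$ vertices.

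At such a node, each pin $u$ falls on the same side of $t$ in all possible extensions of $\alpha$. To see this, follow links from $u$ to the first assigned pin, each time extending to the next pin and dropping the previous one. Unassigned pins cannot touch $t$, so the side never changes.

Following these sides down the recursion gives a bucket $g(u)$. At every node whose interval contains $g(u)$, the map $\alpha\cup\{u\mapsto g(u)\}$ is possible, since this is true at the leaf. We need two properties of $g$.

(i) Linked pins satisfy $|g(u)-g(u')|\le\mathrm{dist}(u,u')$. Indeed, at a node that separates them, both must touch $t$. So both are assigned by $\alpha$, which agrees with $g$ on them.

(ii) The restriction of $g$ to the level-$i$ pins placed in an interval of length $50\rho_i$ is possible. Indeed, take the lowest internal node whose interval contains all their buckets. They all touch its splitting point, so its map $\alpha$ assigns them all.

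*Placing the pieces.* Cut the line into cells of length $\rho_i$. For a cell $J$, let $\beta_J$ be the restriction of $g$ to the level-$i$ pins placed within $24\rho_i$ of $J$. It is possible by (ii).

Assign each pin to the cell of its bucket, and each piece to the cell of one adjacent pin. The pins adjacent to a piece are at most $24\rho_i$ apart. So they are linked, and by (i) the piece's map $\beta_J$ assigns all of them.

Let $h_i=g$ on the pins. Independently for each piece, draw the bucket of its top vertex given $\beta_J$. Then draw each other vertex given $\beta_J$ and the bucket of its parent. Every vertex has the law $\Pr[\,\cdot\mid\beta_J]$, and $h_i$ is 1-Lipschitz by (L1).

An interval of length $r^{i-1}$ receives vertices from $O(1)$ cells. By (L2), each cell contributes expected mass at most $r^{i-1}+1$. Each piece has mass below $r^{i-4}$, so a Chernoff bound and a union bound give (a) with positive probability. Finally, move different link components far apart, using one translation per component for all levels.

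For (b), let $v\in A_{i+1}\cap A_i$ and take a dense ball of radius $\rho_i$ containing $v$. It lies in $H_i\cap H_{i+1}$, and it has too much mass to fit in a piece of either level. So it contains a pin of each level, and these pins are linked. Passing from $v$ to one pin, to the other, and back to $v$ costs at most $2\rho_i$ at each step. □

### 5.3 Joining the scales

We use two lemmas, both proved in the appendix. The first lets us make a function constant on the dense parts of the next scale.

Fix a level $i\ge1$ and put $\rho=\rho_i/10$. An edge is *stiff* if both its ends lie in $A_{i-1}\setminus Z_i$. A vertex is *crowded* if more than an $\eta$ fraction of the edges of some path starting there are stiff. Let $\mathrm{dist}'$ be the tree distance when stiff edges have length zero. Let $\mathrm{dist}''$ be the distance when all edges with a crowded end have length zero.

**Lemma 6** $\ \mathrm{dist}\ge\mathrm{dist}'\ge\mathrm{dist}''\ge(1-\eta)\,\mathrm{dist}-\eta\rho.$

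For a $\lambda$-Lipschitz function $f$ on a subtree, define

$$f^\flat(v)=\min_u\Big(f(u)+\frac{\lambda}{1-\eta}\,\mathrm{dist}'(u,v)\Big),$$

where $u$ ranges over the subtree. This function is $\lambda/(1-\eta)$-Lipschitz and is constant along stiff edges. It equals $f$ at uncrowded vertices. By Lemma 6, $f-2\lambda\eta\rho\le f^\flat\le f$ everywhere.

The second lemma imitates a random shift by a deterministic map of the line, with a small additive error.

**Lemma 7** *Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and $k^2$-Lipschitz. Place finitely many masses $w_v$ at points $x_v$, with total at most $C_1s$ in any interval of length $s$. Let $\nu$ be the measure that spreads each $w_v$ uniformly over an interval $J_v\subseteq[\psi(x_v)-\delta,\psi(x_v)+\delta]$ of positive length.*

*Then there is a nondecreasing $k^2$-Lipschitz map $\psi'$ with $|\psi'-\psi|\le\delta+k^2s$ such that, for every interval $I$,*
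$$\sum_{\psi'(x_v)\in I}w_v\le\nu(I^+)+\frac{C_1}{k^2}|I^+|,\qquad\text{where } I^+=I+[0,k^2s].$$

**Lemma 8** *The tree has bandwidth $O(k^3b)$.*

**Proof.** Put $a_i=k^2\rho_i$. For $i=k,k-1,\dots,0$ we construct a real function $F_i$ on the vertices with three properties.

- **(I1)** $F_i$ is $L_i$-Lipschitz, where $L_k=22k^3$ and $L_{i-1}=L_i/(1-\eta)+10k^2$. Thus $L_i\le64k^3$.
- **(I2)** $F_i$ sends mass at most $D_i|I|$ into every interval $I$ of length at least $a_i$, where $D_k=1$ and $D_{i-1}=(1+O(1/k))D_i$. Thus $D_i=O(1)$.
- **(I3)** Every component $S$ of $A_i$ is *flat* or *attached*. On a flat component, $F_i$ is constant. An attached component lies in a component of $A_{i+1}$, from which it inherits a *layer* $j>i$ and an offset $c_S$. On it, $F_i=\psi_j(h_{i+1}+c_S)$, where $\psi_j$ is a nondecreasing $k^2$-Lipschitz map shared by the layer.

This suffices. Since $a_0=10k^3$, sorting by $F_0$ gives bandwidth at most $64k^3D_0b$.

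Start with $F_k=0$. To pass from $F=F_i$ to $F_{i-1}$, write $a=a_i=10k^2\rho$.

*Step 1: a new layer.* The flat components of $A_i$ form layer $i$. Choose their offsets so that the ranges of $h_i+c_S$ appear in the order of the values of $F$, with gaps of at least $3\rho_i$. If the gaps are wide enough, then $F=\psi_i(h_i+c_S)$ on these components for some nondecreasing $k^2$-Lipschitz $\psi_i$.

Now put $x_v=h_i(v)+c_S$ on every component $S$ of $A_i$. By Lemma 5(b), a vertex of layer $j$ satisfies

$$|\psi_j(x_v)-F(v)|\le6a.\tag{6}$$

Also, $x_v$ has moved by at most $\sum_{l<j}6\rho_l\le\rho_j$ since layer $j$ was formed. So vertices that come from different original components of the layer are still at least $\rho_j$ apart. Hence the bound of Lemma 5(a) holds for the points $x_v$ of each layer.

*Step 2: noise.* Contract the edges of $\mathrm{dist}''$-length zero. Cut the contracted tree into clusters by deleting the edges that enter depths divisible by $\rho$. Give each cluster, and an imaginary parent of the top cluster, an independent uniform label on a circle of circumference 2.

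Send a vertex at depth $t$ within its cluster to the point a fraction $t/\rho$ along the shorter arc from the parent cluster's label to its own cluster's label. Let $\xi(v)$ be the distance of that point from a fixed point of the circle.

By rotational symmetry, each $\xi(v)$ is uniform on $[0,1]$. The function $\xi$ is $1/\rho$-Lipschitz and is constant along contracted edges. Each vertex depends on two labels. By Lemma 6, each label affects a set of diameter at most $\rho_i$.

Let $\tau$ be an independent copy of $\xi$, and put

$$e(v)=\max\{0,\ \mathrm{dist}''(v,Z_i)/\rho-1-\tau(v)\},\qquad p_v=\Pr[e(v)=0].$$

If $Z_i$ is empty, take $e=\infty$. By Lemma 6, a vertex with $e(v)<1$ lies in $A_i$, and so do its neighbors.

*Step 3: the new function.* Apply Lemma 7 to each layer, with $w_v=p_v/b$, $s=r^{i-1}$ and $J_v=[F(v),F(v)+a]$. By (6), we may take $\delta=7a$. Replace each $\psi_j$ by the resulting $\psi'_j$, and put $Y(v)=\psi'_j(x_v)$ on $A_i$. The function $Y$ is not random. It is $k^2$-Lipschitz, and $|Y-F|\le14a$.

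Form $Y^\flat$ on each component of $A_i$, and put $R=F^\flat+a\xi$ on the whole tree. We have $|Y^\flat-F|\le15a$ and $F-13a/k\le F^\flat\le F$. Hence $|R-F|\le a$ and $|R-Y^\flat|\le16a\le ka$. Define

$$
F_{i-1}=\begin{cases}
Y&\text{where } e=0,\\
\mathrm{median}\big(Y^\flat-kae,\ R,\ Y^\flat+kae\big)&\text{where } 0<e<1,\\
R&\text{where } e\ge1.
\end{cases}
$$

In all cases $|F_{i-1}-F|\le15a$.

*Checking (I1).* The function $R$ is $L_{i-1}$-Lipschitz, and $Y^\flat\pm kae$ are $22k^3$-Lipschitz. So their median is $L_{i-1}$-Lipschitz on $A_i$. It equals $R$ wherever $e\ge1$.

It remains to consider an edge $(u,v)$ with $e(u)=0<e(v)$. This edge was not contracted, so $u$ is uncrowded. Therefore $Y(u)=Y^\flat(u)$, which is the value of the median at $u$.

*Checking (I3).* Let $S$ be a component of $A_{i-1}$. If $S$ meets $Z_i$, then $\mathrm{dist}''(v,Z_i)\le1$ throughout $S$. So $e=0$ on $S$, and $S$ is attached.

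Otherwise all edges of $S$ are stiff. Then $e$ and $R$ are constant on $S$, and so is $Y^\flat$ when $e<1$. Thus $S$ is attached if $e=0$ and flat if $e>0$.

*Checking (I2) in expectation.* Let $|I|\ge a_{i-1}$, so that $|I^+|\le(1+1/k)|I|$. A vertex can land in $I$ in three ways.

First, it may have $e=0$. By Lemma 7, such vertices contribute expected mass at most $\sum_j\nu_j(I^+)+C_1|I^+|/k$. Here $\nu_j$ is the measure used for layer $j$, and there are at most $k$ layers.

Second, it may have $e>0$ and $F_{i-1}=R$. Since $\xi$ and $\tau$ are independent, this contributes at most $\nu'(I)$, where $\nu'$ spreads mass $(1-p_v)/b$ uniformly over $[F^\flat(v),F^\flat(v)+a]$ for each $v$.

In $\nu'+\sum_j\nu_j$, each vertex contributes density at most $1/(ab)$, and only within $[F(v)-13a/k,F(v)+a]$. By (I2) for $F$, this measure has density at most $(1+13/k)D_i$.

Third, it may have $e>0$ and $F_{i-1}=Y^\flat\pm kae$. Since $\tau(v)$ is uniform, this part of the law of $F_{i-1}(v)$ has density at most $2/(ka)$. It is supported within $15a$ of $F(v)$. By (I2), the contribution is at most $60D_i|I|/k$.

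Altogether, the expected mass in $I$ is at most $(1+O(1/k))D_i|I|$.

*Concentration.* Cut the line into cells of length $\ell=a_{i-1}/k$, and fix one cell. The vertices that can land in it have mass $O(a)$, and each depends on at most four labels. Vertices of $Z_i$ have deterministic values. A label that affects a vertex outside $Z_i$ affects mass less than $\mu_i\le r^{i-3}$, because the ball of radius $\rho_i$ around that vertex is not dense.

The squared effects of the labels therefore sum to $O(ar^{i-3})$. By the bounded differences inequality, the mass in the cell exceeds its mean by $\ell/k=10kr^{i-1}$ with probability $e^{-\Omega(r/k)}$. Only $O(nkr)$ cells can be occupied. So for large $C_0$ there is an outcome in which no cell exceeds its mean by that much.

An interval $I$ of length at least $a_{i-1}$ is covered by consecutive cells of total length at most $(1+2/k)|I|$. Applying the bound on expectations to their union gives (I2). □

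**Theorem 2** *There is a constant $C$ such that, for all integers $k\ge16$ and $n\ge2$,*
$$d\ge k^{Ck}n^{4/k}\log^5n\quad\text{implies}\quad\mathrm{gap}(n,d)\le Ck^3.$$
*Consequently, for fixed $0<\epsilon\le1$ and large $n$, $\mathrm{gap}(n,n^\epsilon)$ lies between $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-3})$. Moreover, the bandwidth of a forest can be estimated within a factor $O(\epsilon^{-3})$ in deterministic time $2^{O(n^\epsilon)}$.*

**Proof.** The first claim is Lemma 8, applied to each component. The second follows from Theorem 1 and the choice $k=\lceil16/\epsilon\rceil$.

For the third, the existence of a $q$-local solution is a linear program of size $n^{O(q)}$. For this $k$ and large $n$, we may take $q\le n^{\epsilon/2}$. The least feasible capacity $b$ satisfies $b\le\mathrm{bw}\le O(k^3b)$ for any forest with an edge. □

## 6 Conclusions and further work

On forests, relaxations of polylogarithmic degree leave a nearly logarithmic gap, and a constant gap first appears at polynomial degree. Our bounds at degree $n^\epsilon$ do not match: the exponent of $1/\epsilon$ lies between 1 and 3.

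The lower bound applies to general graphs, but the rounding uses the tree structure throughout. We do not know whether degree $n^\epsilon$ gives a constant gap on all graphs. The construction also says nothing about the minimum-length ordering problem of [1], since Lemma 3 forces only one overloaded bucket.

## Appendix

**Proof of Lemma 6.** The ends of a stiff edge are crowded, which gives the first two inequalities. For the third, it suffices to show that a path of at most $\rho$ edges has at most $\eta\rho$ edges with a crowded end. We use a Vitali covering argument. For $i=1$ there are no stiff edges, so assume $i\ge2$ and put $U=A_{i-1}\setminus Z_i$.

Suppose a path contains $M\ge1$ vertices of $U$. We can choose at least $M/(5\rho_{i-1})$ of them, pairwise more than $4\rho_{i-1}$ apart. They lie in disjoint dense balls. So the $2\rho_{i-1}$-neighborhood of the path has mass at least

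$$\mu_{i-1}\max\{1,\ M/(5\rho_{i-1})\}.\tag{7}$$

On the other hand, a ball of radius $\rho_i=10\rho$ around a vertex of $U$ has mass below $\mu_i=\kappa r\mu_{i-1}$. Hence a path of at most $\rho$ edges has at most $50\kappa\rho$ vertices in $U$. It follows that in a path of at least $\rho$ edges, the fraction of stiff edges is at most $100\kappa<\eta$.

Each crowded vertex $p$ therefore has a witnessing path of $x<\rho$ edges. Put $y_p=x+2\rho_{i-1}\le2\rho$. By (7), the ball of radius $y_p$ around $p$ has mass at least $\mu_{i-1}\eta y_p/(7\rho_{i-1})$.

Now take a path of at most $\rho$ edges that has a crowded vertex. From the balls of its crowded vertices, choose a disjoint family greedily, largest first. Every crowded vertex of the path is within $2y_p$ of a chosen center $p$. So there are at most $5\sum y_p$ of them, where the sum is over the chosen balls.

All chosen balls lie within distance $4\rho$ of a single vertex of $U$, so their total mass is below $\mu_i$. This gives $\sum y_p\le70\kappa\rho/\eta$. The path thus has at most $700\kappa\rho/\eta=\eta\rho$ edges with a crowded end. □

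**Proof of Lemma 7.** Let $\sigma$ be the measure that spreads each $w_v$ uniformly over $[x_v,x_v+s]$. Its density is at most $C_1$. Put $\delta'=\delta+k^2s$ and $\Phi(t)=\nu(-\infty,t]+C_1t/k^2$. The map $\Phi$ is an increasing bijection of the line, and its inverse is $k^2/C_1$-Lipschitz. Define

$$\psi'(x)=\sup_{y\le x}\ \Phi^{-1}\Big(\Phi\big(\psi(y)-\delta'\big)+\sigma[y,x]\Big).$$

Taking $y=x$ gives $\psi'\ge\psi-\delta'$. If $v$ contributes to $\sigma[y,x]$, then $x_v\in[y-s,x]$, so $J_v\subseteq[\psi(y)-\delta',\psi(x)+\delta']$. Hence $\sigma[y,x]\le\Phi(\psi(x)+\delta')-\Phi(\psi(y)-\delta')$, which gives $\psi'\le\psi+\delta'$.

Let $x<x'$. A term with $y\le x$ grows by at most $k^2(x'-x)$ when $x$ is replaced by $x'$. A new term, with $x<y\le x'$, is at most

$$\psi(y)-\delta'+k^2(x'-y)\le\psi'(x)+k^2(x'-x).$$

So $\psi'$ is nondecreasing and $k^2$-Lipschitz.

The definition also gives $\Phi(\psi'(x'))-\Phi(\psi'(x))\ge\sigma[x,x']$. Therefore the preimage of $I^+$ under $\psi'$ has $\sigma$-measure at most $\nu(I^+)+C_1|I^+|/k^2$. If $\psi'(x_v)\in I$, this preimage contains all of $[x_v,x_v+s]$, and the lemma follows. □
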